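# A Half-Logarithmic Barrier for Log-Concave Sampling in Decision Tree Bandits with One Known Action

Claude

*Autonomous unpublished manuscript*

## Abstract

TreeHeuristic (Elmachtoub, McNellis, Oh and Petrik, 2017) fits one decision tree per action and explores by sampling a Beta distribution in the current leaf. We determine how far this design can be improved when a new action competes with an action whose success probabilities are known. The new action may use any learner whose tree size is bounded in terms of its sample size, and any log-concave sampling distribution, provided that both depend only on its own observations. We take i.i.d. contexts and single-split reward trees on a categorical feature with arbitrarily many levels. Every such method then has worst-case regret $\Omega(T/\Lambda(T))$ for infinitely many $T$, where $\Lambda(\Lambda(T))=\log T$. In particular, none achieves $O(T^{1-\varepsilon})$. This rate is attained up to powers of $\log T$. For arbitrary context sequences, the optimal rate is $\Theta(T/\log T)$, even if $T$ is known. Finally, in the i.i.d. case, dropping log-concavity alone allows regret $\tilde O(\sqrt T)$.

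## 1 INTRODUCTION

Recommendation systems regularly have to test a new item against an established one. The new item may be worse for most users and much better for a small group, and the system can find that group only by experimenting.

Elmachtoub et al. (2017) propose two decision tree methods for problems of this kind. TreeBootstrap refits each action's tree to a resampled dataset in every round. The faster TreeHeuristic changes a tree only when its action is played, and samples from the Beta posterior of the relevant leaf. Neither needs the horizon or an exploration schedule. The authors observe that TreeHeuristic neglects uncertainty about the structure of the tree, but they do not quantify the cost.

A short example (Proposition 1) shows that the cost can be linear regret. The harder question is whether the method can be repaired. Three kinds of repair suggest themselves.

1. *Change the learner.* One could grow deeper trees, randomize the splits, or prune differently.
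2. *Widen the posterior.* One could temper or cap the leaf counts, forget old data, or use Gaussian noise with a chosen variance.
3. *Force exploration.* One could add a warm start, or play an action whenever its sample size lies in a prescribed set.

We study all of these at once, in the setting where one of two actions is known. The unknown action is scored from its own observations, using a tree whose size is bounded in terms of their number and a distribution with a log-concave survival function. The true rewards are trees with at most one split, on a categorical feature with arbitrarily many levels.

With i.i.d. contexts, the best such method improves on linear regret only by a *half-logarithm* $\Lambda$, a function whose second iterate is the logarithm. This function grows faster than every power of $\log T$, but slower than $\exp((\log T)^\varepsilon)$ for every $\varepsilon>0$. Our results in this setting are as follows.

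| Sampling distribution | Contexts | Lower bound | Upper bound |
|---|---|---|---|
| Log-concave | i.i.d. | $\Omega(T/\Lambda(T))$, infinitely often | $O(T\log^3T/\Lambda(T))$ |
| Log-concave | arbitrary | $\Omega(T/\log T)$ | $O(T/\log T)$ |
| Unrestricted | i.i.d. | $\Omega(\sqrt T)$ (standard) | $O(\sqrt T\log^5T)$ |

The rule in the last row also sees only its own observations and changes its model only when it is played. The barrier therefore disappears if the shape of the sampling distribution is the only restriction lifted.

## 2 LITERATURE REVIEW

Related negative results concern either (i) a particular algorithm or (ii) a class of algorithms.

In the first group, Kveton et al. (2019) show that the plain bootstrap can have linear regret. Vaswani et al. (2018) prove an $\Omega(T^{1-\varepsilon})$ bound for the bootstrap with fixed pseudo-observations, in a problem with one known action. We adopt that setting. Their example is context-free, and Beta sampling cures it. For contextual problems, Foster et al. (2018, Proposition 1) give a hard instance for confidence-based methods, and Zhang (2021) gives one for standard Thompson sampling with a uniform prior on a finite class. These results leave open whether another learner or variance schedule would succeed.

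In the second group, Foster and Rakhlin (2020) show that rich reward classes can force $\sqrt T$ regret despite a constant gap. Hiding one good context among many, as we do, is a standard device in this line of work. The closest result to ours is that of Gore and Kalyanakrishnan (2026). They study context-free indices that depend on an arm's own history and are recomputed only when the arm is pulled. They rule out polylogarithmic regret by showing that the achievable rates must be closed under self-composition. Our bound also composes a rate with itself, for the related reason that a waiting action cannot observe time. However, we allow a fresh sample in every round, which is how Thompson sampling escapes their bound, and our lower bound is nearly linear.

Later tree-based bandit methods include those of Nilsson et al. (2024) and Deng et al. (2026). The latter note that the practical tree methods preceding theirs lack regret bounds.

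Our positive results use the regression oracle framework of Foster and Rakhlin (2020). Theorem 4 imitates the inverse gap weighting of Abe and Long (1999), and its induction over epochs follows the idea of Simchi-Levi and Xu (2022). Those algorithms use the time or the horizon, together with the estimated gaps between actions. Our rule has access to none of these.

## 3 PROBLEM FORMULATION

There are two actions. In context $x$, the *incumbent* succeeds with known probability $\theta(x)$, and the *challenger* succeeds with unknown probability $f(x)$. In round $t$, a context $x_t$ arrives and the challenger draws a score $S_t\in\mathbb R\cup\{\infty\}$. If $S_t>\theta(x_t)$, the challenger is played and its binary reward is observed. We call this a *pull*. Otherwise the incumbent is played. The cumulative regret is

$$R(T)=\sum_{t=1}^T\Big[(\theta-f)_+(x_t)\,\mathbf 1\{\text{pull at }t\}+(f-\theta)_+(x_t)\,\mathbf 1\{\text{no pull at }t\}\Big].$$

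In a *stump instance*, the context is a level $x\in\mathbb N$ of a one-hot encoded categorical variable. Each of $f$ and $\theta$ is a tree with at most one split, so each is constant except possibly at one level.

For a given method, let $\rho(T)$ be one plus the supremum of $E[R(T)]$ over stump instances with i.i.d., finitely supported contexts. Define $\rho^{\rm seq}(T)$ in the same way, with the contexts an arbitrary sequence fixed in advance. Neither supremum limits the number of levels.

## 4 PRELIMINARIES

### 4.1 SCORE RULES

Let $D$ be the ordered list of the challenger's context-reward pairs, and let $\omega$ be a random seed drawn at the start. A *score rule* draws $S_t$ afresh in each round from a distribution $Q(D,x_t,\omega)$. This is the template of Kveton et al. (2019), with a seed added to allow randomized learners. As in TreeHeuristic, $Q$ does not depend on $t$, $T$ or $\theta$. We consider two properties.

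- The rule is **tree-based** if, for some function $B$, the distribution $Q(D,x,\omega)$ equals a default distribution $Q_0(D,\omega)$ at all but at most $B(|D|)$ levels $x$.
- The rule is **log-concave** if $s\mapsto Q(D,x,\omega)\big((s,\infty]\big)$ is always log-concave on $[0,1]$.

A tree with $b$ splits sends all but at most $b$ levels to the same leaf. The first property therefore holds for any learner whose tree size is bounded in terms of its sample size. A learner that never creates an empty leaf has $B(k)=k$.

A log-concave density has a log-concave survival function (Bagnoli and Bergstrom, 2005). The second property therefore covers Gaussian distributions and all $\mathrm{Beta}(\alpha,\beta)$ distributions with $\alpha,\beta\ge1$, however the parameters are computed. It also covers deterministic indices and forced pulls ($S=\infty$). Mixtures over tree structures that are redrawn in every round, as in TreeBootstrap, are not covered in general.

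### 4.2 REGRESSION LEARNERS

Our upper bounds hold on any context space and for any $\theta$. They need a learner that maps $k$ observations to a predictor $\hat f_k$ with values in $[0,1]$, such that

$$E\sum_{k=1}^n\big(\hat f_{k-1}(X_k)-f(X_k)\big)^2\le\mathcal E(n)\tag{1}$$

for adaptively chosen contexts $X_k$. Here $\mathcal E\ge1$ is nondecreasing, and our rules do not need to know it. If the observations are i.i.d. with context distribution $\nu$, Jensen's inequality shows that the *averaged predictor* $\bar f=\frac1n\sum_{k<n}\hat f_k$ satisfies

$$E\int(\bar f-f)^2\,d\nu\le\mathcal E(n)/n.\tag{2}$$

**Lemma 1.** *For stump instances there is a learner with $\mathcal E(n)=O(\log(n+1))$ whose predictors are constant on the unobserved levels.*

With this learner, all the rules constructed below are tree-based.

### 4.3 HALF-LOGARITHMS

Fix an increasing, continuously differentiable function $\Lambda$ with $\Lambda(\Lambda(x))=\log x$ for all large $x$. The inverse of the half-exponential of Kneser (1950) is an example. Such functions are not unique, and our results hold for each of them. After changing $\Lambda$ on a bounded set, we may assume that it is nondecreasing and at least $2$ on $[1,\infty)$.

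**Lemma 2.** *We have $\Lambda(2x)/\Lambda(x)\to1$. Moreover, for all $c,\varepsilon>0$ and all large $x$,*
$$(\log x)^c\le\Lambda(x)\le\exp\big((\log x)^\varepsilon\big).$$

## 5 THE LIMITS OF SAMPLING IN THE LEAVES

### 5.1 THE UNMODIFIED HEURISTIC

We begin by showing that some repair is needed.

**Proposition 1.** *Take two equally likely levels, with $\theta=(1/4,3/4)$ and $f=(1/2,1)$. Suppose the challenger runs TreeHeuristic with a learner whose splits never create an empty leaf. Then $R(T)/T\to1/8$ with positive probability.*

*Proof.* Until the challenger is pulled at level 2, its tree is a single leaf. Condition on its sequence of level 1 rewards, and let $\pi_k$ be the survival function of the Beta posterior after $k$ of them. The next pull occurs at level 2 with probability
$$\epsilon_k=\frac{\pi_k(3/4)}{\pi_k(1/4)+\pi_k(3/4)}<1.$$
Almost surely the sample mean tends to $1/2$, so $\pi_k(1/4)\to1$ and $\pi_k(3/4)$ decays exponentially. Hence $\prod_k(1-\epsilon_k)>0$. If the challenger is never pulled at level 2, each visit there costs $1/4$, while the average regret at level 1 vanishes. ∎

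### 5.2 LOWER BOUNDS FOR LOG-CONCAVE RULES

In this example the posterior concentrates too quickly, so one might try to slow it down. The difficulty is that a rule with low regret must distinguish an incumbent slightly above the challenger from one slightly below. Its survival function must therefore sometimes fall steeply near the challenger's mean. By log-concavity, it keeps falling at least that fast. Against a much better incumbent, the challenger then waits exponentially long for its next pull. It cannot revise its distribution during the wait, because it receives no data.

Write $L(T)=T/\rho(T)$ for the factor by which a rule improves on linear regret.

**Theorem 1.** *For every tree-based log-concave score rule and all integers $T,H\ge1$,*
$$H<L(T)/128\quad\Longrightarrow\quad L(H)\le64\log_2(2T).\tag{3}$$
*Consequently,*
$$\rho(T)\ge\frac{T}{130\,\Lambda(T)}\qquad\text{for infinitely many }T.$$

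Informally, (3) says that $L(L(T))\lesssim\log T$. The proof uses only constant incumbents, and it needs $O(T^3)$ levels when $B(k)=k$.

It matters that the same rule is used at both horizons. If $T$ is known, one can force $\lceil T^{2/3}\rceil$ pulls and then use the averaged predictor as the score. By (2), the expected regret is $O(T^{2/3}\sqrt{\mathcal E(T)})$. For arbitrary context sequences, knowing $T$ no longer removes the barrier.

**Theorem 2.** *For every even $T\ge2$ and every tree-based log-concave score rule, including a rule designed for this $T$,*
$$\rho^{\rm seq}(T)\ge\frac{T}{128\log_2T}.$$

### 5.3 MATCHING LOG-CONCAVE RULES

Both bounds are attained by adding exponential noise to a regression estimate. Below, $W$ is a standard exponential variable drawn afresh in each round.

> **Algorithm 1: SlowCooling()**
>
> For $j=0,1,2,\ldots$:
> 1. Set $m_j=\Lambda(2^j)/2$.
> 2. Force $\lceil2^j/m_j\rceil$ pulls, and let $f_j$ be the averaged predictor fit to them.
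> 3. Until $2^j$ further pulls have occurred, use the score $f_j(x_t)+(1+W)/m_j$.

**Theorem 3.** *Suppose the learner satisfies (1).*

*(a) With i.i.d. contexts, Algorithm 1 has $E[R(T)]=O\big(T\,\mathcal E(T)\log^2T/\Lambda(T)\big)$.*

*(b) Consider the rule that uses the score $\hat f_k(x_t)+2(1+W)/\log(k+3)$ after $k$ pulls. On every context sequence, it has $E[R(T)]=O\big(T/\log T+\sqrt T\,\mathcal E(T)\log T\big)$.*

Both rules are log-concave. On stump instances, part (a) matches Theorem 1 up to a factor $O(\log^3T)$, which is $\Lambda(T)^{o(1)}$ by Lemma 2. Part (b) matches Theorem 2 up to a constant.

### 5.4 REMOVING LOG-CONCAVITY

To achieve $\sqrt T$ regret, a rule should explore about $\sqrt t$ times in $t$ rounds. The challenger knows its number of pulls $n$, but it does not know its pull probability $A$, and hence does not know $t\approx n/A$.

Algorithm 2 prepares for every value of $A$. Call the rounds after one pull, up to and including the next pull, a *stage*. For each dyadic $u$, roughly $\sqrt{n/u}$ stages explore with probability $u$ per round. A stage with $u\approx A$ has a constant chance of ending in exploration, and there are about $\sqrt{n/A}$ such stages. Stages with larger $u$ are fewer, and stages with smaller $u$ usually end before they explore. A second parameter $h$ repeats this construction for each size of gap.

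> **Algorithm 2: MixedScales()**
>
> Set $f_0\equiv1$. For $j=0,1,2,\ldots$, run an epoch of $n_j=2^j$ stages:
> 1. At the start of each stage, draw $h$ and $u$ independently and uniformly from $\{1,\frac12,\ldots,2^{-j}\}$. Make the stage *active* with probability $\kappa=\frac12\min\{1,1/(h\sqrt{n_ju})\}$, and *plain* otherwise.
> 2. In each round, draw $i\in\{0,\ldots,j\}$ with probability $\lambda_{ji}$, where $\lambda_{j0}=2^{-j}$ and $\lambda_{ji}=2^{i-j-1}$ for $i\ge1$. Draw $U$ uniformly from $(0,1)$. The *base score* is $f_i(x_t)+(n_iU)^{-1/2}$.
> 3. In each round of an active stage, with probability $u$, report the larger of the base score and $f_j(x_t)+2h$. In all other cases, report the base score.
> 4. After the epoch, let $f_{j+1}$ be the averaged predictor fit to its $n_j$ observations.

The draws in step 1 can be stored in the seed, so this is a score rule.

**Theorem 4.** *With i.i.d. contexts and a learner satisfying (1), Algorithm 2 has*
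$$E[R(T)]=O\big(\sqrt T\,\mathcal E(T)\log^4T\big).$$
*In particular, some tree-based score rule has $\rho(T)=O(\sqrt T\log^5T)$.*

The Supplementary Materials contain the proofs of all theorems and lemmas.

## 6 CONCLUSION

Against a known action, no tree-based log-concave repair of TreeHeuristic achieves worst-case regret $O(T^{1-\varepsilon})$. With i.i.d. contexts, the best possible gain over linear regret is a half-logarithm, up to powers of $\log T$. A suitable mixture of scales recovers $\tilde O(\sqrt T)$ from the same information.

Two limitations remain. First, our lower bounds use the fact that the incumbent's score is exact. If both actions learn from scratch under freely designed rules, the leader can help its rival by occasionally lowering its own score, and we do not settle that case. Second, our upper bounds require guarantee (1), which we do not claim for CART.

---

# Supplementary Materials

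## A Proof of Theorems 1 and 2

We first reduce to a process in which the contexts carry no information, and then state the main lemma. The lemmas are proved in Section D.

**The idealized process.** Fix $T$. Put $\bar B=\max_{k\le T}B(k)$ and $M=T^2(2\bar B+1)$, and draw a level $z$ uniformly from $\{1,\ldots,M\}$. In every instance below, each round is marked *ordinary* or *special*, independently of all other randomness. An ordinary round has a fresh uniform context in $\{1,\ldots,M\}$, and a special round has context $z$. We always take $f=1/2$ away from $z$.

The idealized process differs from the real one in three ways. It always uses the default distribution $Q_0(D,\omega)$. In ordinary rounds it uses the values of $f$ and $\theta$ away from $z$. It also stops at the first pull in a special round.

The two processes agree up to that stop unless an ordinary context equals $z$, or the context of some round is an exceptional level for the current $(D,\omega)$. In the idealized process, $(D,\omega)$ is independent of $z$ and of the current ordinary context. A disagreement within $T$ rounds therefore has probability at most $T(2\bar B+1)/M=1/T$.

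It follows that, at any horizon $H\le T$, the idealized expected regret exceeds the real one by at most $1$. Averaging over $z$, it is at most $\rho^{\rm seq}(H)$. If the marks are i.i.d., it is also at most $\rho(H)$.

Idealized decisions do not depend on the current ordinary context. We may thus draw the seed and the challenger's successive observations in advance. Call this collection the *tape*. Its distribution is the same in all our instances. The *state* is the number $k$ of pulls so far. Given the tape, a round in state $k$ with incumbent value $s$ is a pull with probability $\pi_k(s)$, where $\pi_k$ is nonincreasing and log-concave.

**Lemma 3.** *Let $H\le T$ and $0<r\le H/32$, and put $\Delta=8r/H$. Consider the two instances with only ordinary rounds, $f\equiv1/2$ and $\theta\equiv1/2\pm\Delta$. Suppose both have idealized expected regret at most $r$ at horizon $H$. Then there is a round $t_0\le H$ such that, in the instance with $\theta\equiv1/2+\Delta$, the state $k$ at the start of round $t_0$ satisfies*
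$$\pi_k(3/4)\le2^{-H/(64r)}$$
*with probability at least $1/2$.*

**Proof of Theorem 1.** Suppose that $H<L(T)/128$ and $L(H)>64\log_2(2T)$. Since $L(T)\le T$, we have $H\le T/2$. Apply Lemma 3 with $r=\rho(H)$. With probability at least $1/2$, the tape has a state $k<H$ with $\pi_k(3/4)\le1/(2T)$.

Now take $\theta\equiv3/4$ and $f(z)=1$, and mark each round special independently with probability $w=1/(2H)$. Because $\theta$ is constant, we can generate the sequence of pulls first and the marks afterwards.

If the tape has a state as above, the process leaves that state within $T$ rounds with probability at most $1/2$. So with probability at least $1/4$, there are fewer than $H$ pulls. Given such a sequence of pulls, none of them is special with probability at least $1-Hw=1/2$. Independently, the other rounds contain at least $w(T-H)$ special rounds in expectation, and each costs $1/4$. Therefore
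$$\rho(T)\ge\frac14\cdot\frac12\cdot\frac{T-H}{2H}\cdot\frac14\ge\frac{T}{128H}.$$
This contradicts $H<L(T)/128$ and proves (3).

For the second claim, suppose that $L(T)>130\Lambda(T)$ for all large $T$. For large $T$, the integer $H=\lceil\Lambda(T)\rceil$ is then less than $L(T)/128$. By (3),
$$130\log T=130\Lambda(\Lambda(T))\le130\Lambda(H)<L(H)\le64\log_2(2T).$$
This fails for large $T$, since $64/\log2<93$. ∎

**Proof of Theorem 2.** Put $H=T/2$ and $r=\rho^{\rm seq}(T)$, and suppose that $H/r>64\log_2T$. Regret is nondecreasing in the horizon, so Lemma 3 applies. Let $\Delta$ and $t_0$ be as in that lemma.

Take $\theta=1/2+\Delta$ away from $z$, with $\theta(z)=3/4$ and $f(z)=1$. Mark the rounds before $t_0$ ordinary and all remaining rounds special. With probability at least $1/2$, the state at round $t_0$ has $\pi_k(3/4)\le1/(2H)$. In that case, the next $H$ rounds contain no pull with probability at least $1/2$. Hence $r\ge H/16$, which contradicts $H/r>64$. ∎

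## B Proof of Theorem 3

Consider a round with score $S=\hat f(x)+(1+W)/m$, and let $\eta=|\hat f(x)-f(x)|$. A pull has probability at least $e^{-m}$. If there is no pull, then $f(x)-\theta(x)\le\eta-1/m$. If there is a pull, then $\theta(x)-f(x)\le(\eta-1/m)+(2+W)/m$. Since $\eta-1/m\le m\eta^2/4$, the regret of the round is at most
$$\frac{m\eta^2}{4}+\frac{2+W}{m}\,\mathbf 1\{\text{pull}\}.\tag{4}$$

**Part (a).** Let $T$ be large. Only epochs with $2^j\le T$ can begin by round $T$. The forced pulls of epoch $j$ cost at most $1+2^j/m_j$.

If $2^j\le\Lambda(T)$, then $m_j\le\frac12\log T$. Each unforced pull in such an epoch takes at most $\sqrt T$ rounds in expectation. These epochs therefore contain at most $2\Lambda(T)\sqrt T$ unforced rounds in expectation, which is $O(T/\Lambda(T))$ by Lemma 2.

If $2^j>\Lambda(T)$, we use (4). The forced observations are i.i.d., so (2) bounds the expected squared error of $f_j$ by $\mathcal E(T)m_j/2^j$. Over at most $T$ rounds, the first term of (4) contributes at most $T\mathcal E(T)m_j^2/2^j$. The expected maximum of $T$ exponential variables is at most $1+\log T$, so the second term contributes at most $2^j(3+\log T)/m_j$.

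By Lemma 2, $m_{j+1}/m_j\to1$. Each of the following sums is thus of the order of its extreme term:
$$\sum_{2^j\le T}\frac{2^j}{m_j}=O\Big(\frac{T}{\Lambda(T)}\Big),\qquad\sum_{2^j>\Lambda(T)}\frac{m_j^2}{2^j}=O\Big(\frac{\Lambda(\Lambda(T))^2}{\Lambda(T)}\Big)=O\Big(\frac{\log^2T}{\Lambda(T)}\Big).$$
Adding the contributions proves the claim.

**Part (b).** Here $m=\frac12\log(k+3)$, so every round up to $T$ is a pull with conditional probability at least $(T+2)^{-1/2}$. By (1),
$$E\sum_{t\le T}\eta_t^2\le\sqrt{T+2}\;E\sum_{t\le T}\eta_t^2\,\mathbf 1\{\text{pull at }t\}\le\sqrt{T+2}\;\mathcal E(T).$$
The first term of (4) therefore contributes $O(\sqrt T\,\mathcal E(T)\log T)$. Pulls made when $k<\sqrt T$ cost at most $\sqrt T+1$ in total. For all other pulls $m\ge\frac14\log T$, so the second term contributes at most $12T/\log T$. ∎

## C Proof of Theorem 4

All integrals are with respect to the context distribution $P$. Put $g_j=(\theta-f_j)_+$. Component $i$ of the base score exceeds $\theta(x)$ with probability
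$$\beta_i(x)=\min\{1,\,1/(n_ig_i(x)^2)\}.$$
The base score of epoch $j$ does so with probability $b_j$, where $b_0=\beta_0=1$ and $b_j=(b_{j-1}+\beta_j)/2$. Define $A_j=\int b_j$ and $\tau_j=n_j/A_j$. These quantities are determined at the start of epoch $j$, and they satisfy
$$b_j\ge\beta_j/2,\qquad 1/n_j\le A_j\le1,\qquad n_j\le\tau_j\le n_j^2,\qquad\tau_{j+1}\le4\tau_j.\tag{5}$$

Within epoch $j$, we condition on the past and drop the subscript from $n,A,\tau,b,g$. A plain stage pulls at $x$ with probability $\pi=b$. An active stage does so with probability $\pi=b+(1-b)u\mathbf 1\{g<2h\}$. A stage lasts $1/q$ rounds in expectation, where $q=\int\pi\ge A$. For an active stage, with $\phi=P(g<2h)$,
$$\max\{A,u\phi\}\le q\le A+u.\tag{6}$$

The $n$ observations of the epoch are i.i.d. Their contexts have density $I_j/n$ with respect to $P$, where $I_j(x)=nE[\pi(x)/q]$ and the expectation is over the type of stage. By (2),
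$$V_j=\int I_j\,(f_{j+1}-f)^2\quad\text{satisfies}\quad E[V_j]\le\mathcal E(n_j).\tag{7}$$

**Step 1: every context is explored.** We claim that
$$I_j\ge\frac{\sqrt\tau}{12(j+1)^2\,(g+\tau^{-1/2})}.\tag{8}$$
First suppose $g(x)\le\sqrt\tau/n$. A stage is plain with probability at least $1/2$, so
$$I_j\ge\frac{\tau\beta_j}{4}=\frac14\min\Big\{\tau,\frac{\tau}{ng^2}\Big\}\ge\frac14\min\Big\{\tau,\frac{\sqrt\tau}{g}\Big\},$$
which implies (8).

Now suppose $g(x)>\sqrt\tau/n$. By (5), the dyadic grid contains values $h\in[g,2g)$ and $u\in[A,2A)$. For this pair, $h\sqrt{nu}\le3gn/\sqrt\tau$, so $\kappa\ge\sqrt\tau/(6gn)$. If the stage is active, then $\pi(x)\ge u$ and $q\le2u$. The pair is drawn with probability $(j+1)^{-2}$. Hence $I_j\ge\sqrt\tau/(12(j+1)^2g)$, which again implies (8).

**Step 2: errors contract.** Let $\gamma=|f-\theta|$ and $\eta_j=|f_j-f|$. Define
$$d_j=2\eta_j\mathbf 1\{2\eta_j>\gamma\},\qquad z_j=\sqrt{\tau_j}\int d_j.$$
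Treating the cases $2\eta_j\le\gamma$ and $2\eta_j>\gamma$ separately gives
$$g_j\le2\gamma+d_j;\qquad\gamma\le2g_j+d_j\ \text{ if }\theta>f;\qquad\gamma\le d_j\ \text{ if }f>\theta\text{ and }g_j>0.\tag{9}$$

Fix $x$ with $d_{j+1}(x)>0$. Write $\eta=\eta_{j+1}(x)$ and $v=d_j(x)+\tau^{-1/2}$, and note that $\gamma<2\eta$. If $\eta>v/8$, then (9) gives $g+\tau^{-1/2}\le4\eta+v\le12\eta$. In that case (8) gives $\eta\le144(j+1)^2I_j\eta^2/\sqrt\tau$. Thus, at every $x$,
$$d_{j+1}\le\frac{d_j+\tau^{-1/2}}{4}+\frac{288(j+1)^2\,I_j\,\eta_{j+1}^2}{\sqrt\tau}.$$
Integrating and using $\sqrt{\tau_{j+1}}\le2\sqrt\tau$, we obtain
$$z_{j+1}\le\frac{z_j+1}{2}+576(j+1)^2V_j.$$
Since $z_0\le2$, it follows from (7) that
$$E[z_j]=O(\mathcal E(T)\log^2T)\qquad\text{whenever }2^j\le T.\tag{10}$$

**Step 3: the regret of one epoch.** By (9), playing according to component $i$ has expected regret at most $\int(2g_i\beta_i+d_i)$ per round. We have $g_i\beta_i\le\sqrt{\beta_i/n_i}$ and $\int\beta_i\le2A_i$. By the Cauchy–Schwarz inequality, this regret is at most $(3+z_i)/\sqrt{\tau_i}$.

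Since $\lambda_{ji}\le2^{i-j}$, (5) gives $\lambda_{ji}/\sqrt{\tau_i}\le1/\sqrt\tau$. The epoch lasts at most $\tau$ rounds in expectation. The base score therefore contributes at most $\sqrt\tau\sum_{i\le j}(3+z_i)$.

In an active stage, raising the score changes the decision only where $g<2h$. By (9), it adds at most $4hu\phi+\int d_j$ to the expected regret per round. The second term totals at most $z_j\sqrt\tau$ over the epoch. For the first term, (6) gives $u\phi/q\le\sqrt{u/A}$. Given $(h,u)$, its expected total over one stage is therefore at most
$$\kappa\cdot4h\sqrt{u/A}\le\frac{2}{\sqrt{nA}}.$$
Over $n$ stages, this is at most $2\sqrt\tau$. The conditional expected regret of the whole epoch is thus at most
$$2\sqrt{\tau_j}\sum_{i\le j}(3+z_i).\tag{11}$$

**Step 4: summing over epochs.** Only the $O(\log T)$ epochs with $2^j\le T$ can begin by round $T$. By (10) and (11), those with $\tau_j\le64T$ contribute $O(\sqrt T\,\mathcal E(T)\log^4T)$ in total.

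Suppose an epoch with $\tau_j>64T$ begins by round $T$. Then $j\ge1$, the previous epoch was completed within $T$ rounds, and $\tau_{j-1}>16T$. Write $n=n_{j-1}$, so that $n>4\sqrt T$ by (5). Completing that epoch in time requires one of two events.

- Fewer than $n/4$ of its stages are plain. By Hoeffding's inequality, this has probability at most $e^{-n/8}$.
- Its base score exceeds $\theta$ at least $n/4$ times in $T$ rounds. This count is dominated by a binomial variable with mean $TA_{j-1}<n/16$. By the Chernoff bound, the probability is at most $(e/4)^{n/4}$.

Summed over the epochs, these probabilities are $O(1/T)$. Since $R(T)\le T$, they add $O(1)$ to the expected regret. The final claim of the theorem follows from Lemma 1. ∎

## D Proof of Auxiliary Lemmas

**Proof of Lemma 1.** We use the following standard fact (Cesa-Bianchi and Lugosi, 2006, Chapter 3). Take countably many experts with prior weights summing to one, and suppose that predictions and outcomes lie in $[0,1]$. The exponentially weighted average with learning rate $1/2$ then has cumulative squared loss at most that of any expert plus $2\log(1/w)$, where $w$ is that expert's prior weight.

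Index the experts by integers $i,d\ge1$ and $0\le a,b\le d$, with prior weight proportional to $i^{-2}d^{-2}(d+1)^{-2}$. An expert predicts $b/d$ at $x$ if at least $i$ observations have been seen and $x=X_i$. Otherwise it predicts $a/d$. The weighted average is constant on the unobserved levels.

We compare with the following expert. Take $d=n$, and let $a/n$ and $b/n$ be within $1/n$ of the common and exceptional values of $f$. Let $i$ be the index of the first observation at the exceptional level, with $i=n+1$ if there is none. This expert has $\log(1/w)=O(\log(n+1))$. Its squared distance from $f$, summed over the observations, is at most $1+1/n$.

Its $k$th prediction, like that of the learner, is determined before the reward $Y_k$ is drawn. Any such prediction $y$ satisfies
$$E\big[(y-Y_k)^2-(f(X_k)-Y_k)^2\big]=E\big[(y-f(X_k))^2\big].$$
Taking expectations in the loss bound gives (1). ∎

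**Proof of Lemma 2.** Clearly $\Lambda(x)\to\infty$. For large $x$ we have $\Lambda(x)<x$, since otherwise $\log x=\Lambda(\Lambda(x))\ge x$. Evaluating $\Lambda\circ\Lambda\circ\Lambda$ in two ways gives $\Lambda(e^y)=e^{\Lambda(y)}$ for large $y$. With $\delta(y)=y-\Lambda(y)>0$, it follows that
$$\Lambda'(e^y)=\Lambda'(y)\,e^{-\delta(y)},\qquad\delta(e^y)=e^y-e^{\Lambda(y)}\ge\delta(y).$$

Fix a large $y_0$. On $[y_0,e^{y_0}]$, the function $\Lambda'$ is bounded and $\delta$ is bounded away from zero. Every larger number is an iterated exponential of a point of this interval, so $\Lambda'\to0$. Hence
$$\frac{x\Lambda'(x)}{\Lambda(x)}=\Lambda'(\log x)\to0.$$
This gives $\Lambda(2x)/\Lambda(x)\to1$, and $\Lambda(x)\le x^\varepsilon$ eventually for each $\varepsilon>0$. Finally, for large $x$,
$$\log x=\Lambda(\Lambda(x))\le\Lambda(x)^{1/c},\qquad\log\Lambda(x)=\Lambda(\log x)\le(\log x)^\varepsilon.\qquad∎$$

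**Proof of Lemma 3.** Write $\pi_k^\pm=\pi_k(1/2\pm\Delta)$, and call the two instances the $+$ and $-$ processes. Say that state $k$ is *blunt* if $\pi_k^+\ge\pi_k^-/2$, and *sharp* otherwise.

In a sharp state, the concave function $\log\pi_k$ drops by more than $\log2$ across $[1/2-\Delta,1/2+\Delta]$. Since $\Delta\le1/4$,
$$\pi_k(3/4)\le\pi_k^-\,2^{-(1/4+\Delta)/(2\Delta)}\le2^{-1/(8\Delta)}=2^{-H/(64r)}.$$
It therefore suffices to show that the $+$ process spends, in expectation, at most $H/2$ of its first $H$ rounds in blunt states.

Let $N$ be the number of pulls of the $+$ process in $H$ rounds. Let $F$ be the number of rounds without a pull among the first $H$ rounds of the $-$ process. The regret assumption gives $E[N],E[F]\le r/\Delta=H/8$.

We couple the two processes on one tape. For each $k$, let $\xi_{k,1},\xi_{k,2},\ldots$ be independent Bernoulli variables with mean $\pi_k^-$. They decide the successive rounds of the $-$ process in state $k$.

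In a sharp state, the $+$ process uses independent randomness. In a blunt state $k$, it tosses a fair coin. On heads, it reads the first variable $\xi_{k,\cdot}$ that it has not yet read, and pulls if the value is $1$. If no pull has resulted, it pulls with an independent probability $(\pi_k^+-\pi_k^-/2)/(1-\pi_k^-/2)$. The total probability of a pull is $\pi_k^+$, as required.

Let $Z$ count the rounds up to $H$ in which the $+$ process tosses heads and does not pull. We claim that $Z\le F$.

- If $N\ge H-F$, then $Z\le H-N\le F$.
- If $N<H-F$, then within $H$ rounds the $-$ process has left every state that the $+$ process visits. Each round counted by $Z$ reads a different variable $\xi_{k,\ell}$, and that variable precedes the first $1$ in its row. It thus corresponds to a round counted by $F$.

The number of heads is consequently at most $N+F$. The expected number of rounds in blunt states is twice the expected number of heads, so it is at most $2(E[N]+E[F])\le H/2$. Hence, in some round $t_0\le H$, the state is sharp with probability at least $1/2$. ∎
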